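# Variable-Length Multiterminal Source Coding: A General Formula, and Memoryless Examples with No Bounded Single-Letter Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Qiu gave a general formula for fixed-length multiterminal source coding. We determine how far it can be improved when only the expected codeword lengths are constrained. We give a general formula for finite-alphabet general sources, arbitrary distortion measures, privately randomized encoders and excess-distortion probability $\epsilon$. For lossless coding of memoryless sources with $0<\epsilon<1$, the region is determined by how well the encoders can correlate their lengths without communicating. We compute it exactly for one three-encoder source. For a family of two-encoder sources on four-letter alphabets, we show that the first-order rate penalty is three times Takagi's nowhere differentiable function of $\epsilon$. Hence variable-length Slepian–Wolf coding with a fixed error probability has no single-letter characterization with bounded auxiliary alphabets.

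## I. Introduction

We consider $M$ correlated sources that are compressed separately and reproduced by one decoder with side information. Yang and Qiu found the fixed-length region for general sources under the maximum distortion criterion [1], and later treated one average distortion criterion for two encoders [2]. They asked in [1] how such a formula might be reduced to single-letter form for memoryless sources.

For one encoder, fixed-length rates can be improved by constraining only the expected length. Spectral rates are then replaced by mutual information rates [3, Ch. 5]. If an error probability $\epsilon$ is allowed, the rate of a memoryless source is multiplied by $1-\epsilon$ [4], [5], because the encoder can stay silent with probability $\epsilon$. Kuzuoka and Watanabe [6] solved the lossless problem for one encoder with decoder side information. Kimura and Uyematsu [7] treated two encoders joined by a link. The survey [8, Sec. 13.3.4] lists variable-length multiterminal lossy coding as unexplored. We know of no earlier determination of the region for separate encoders and $\epsilon>0$, even for lossless coding of memoryless sources.

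Separate encoders obtain the full saving only if they fall silent together. We turn this observation into a general formula (Theorem 1) and an exact description of the lossless region (Theorem 2). We then evaluate the region in two memoryless examples (Theorems 3 and 4). These examples rule out any single-letter formula with bounded auxiliary alphabets, although the corresponding fixed-length region is just the Slepian–Wolf region.

The random selection in Theorem 1 comes from Li and Anantharam [9], who used it for fixed-length coding with one and two encoders. Generating correlated outputs without communication is the problem of non-interactive simulation [10], [11]. The nonexistence of single-letter formulas has been studied for other problems in [12], [13].

Section II fixes the model, Section III states and discusses the results, and Section IV contains the proofs.

## II. Notations and Definitions

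Logarithms are to base 2, and $h_2$ is the binary entropy function. Put $\mathcal I_M=\{1,\dots,M\}$. For $A\subseteq\mathcal I_M$, a subscript $A$ denotes the subvector indexed by $A$.

A general source is a sequence of random vectors $(X_1^n,\dots,X_M^n,S^n)$ over fixed finite alphabets, with no assumption of stationarity or consistency. In a *variable-length code*, encoder $m$ maps $X_m^n$ and its private randomness to a word $C_m$ of a binary prefix code. The private randomness is independent across encoders and of the source. The decoder maps $(S^n,C_1,\dots,C_M)$ to a reproduction $Y^n$.

Given arbitrary distortion measures $d_n^{(k)}$ and levels $D_k$, $1\le k\le K$, put
$$\Delta_n(y)=\max_k\big[d_n^{(k)}(X_{\mathcal I_M}^n,y)-D_k\big].$$
A rate vector $R\ge0$ is *$\epsilon$-achievable* if some sequence of codes satisfies
$$\limsup_n\tfrac1n\mathbb E|C_m|\le R_m\quad\text{for all }m,\qquad \limsup_n\Pr\{\Delta_n(Y^n)>\gamma\}\le\epsilon\quad\text{for all }\gamma>0 .$$
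The case $\epsilon=0$ is the maximum distortion criterion of [1]. By a diagonal argument, the set of $\epsilon$-achievable vectors is closed.

In the *lossless* problem, the distortion is the indicator of a block error and $D=0$. We denote its region by $\mathcal R_\epsilon$ and its least sum rate by $R^*_\epsilon$. For a memoryless source, the Slepian–Wolf region is
$$\mathcal R_{\rm SW}=\Big\{r:\ \sum_{m\in A}r_m\ge H(X_A|X_{A^c},S)\ \text{ for all }A\Big\}.$$
A *length rule* is a random vector $\ell\ge0$ such that, for some $N$, each $\ell_m$ is a function of $X_m^N$ and of the private randomness of encoder $m$.

A set of real parameters is *single-letter definable* if a finite formula describes it using real constants, arithmetic, $\exp$, $\log$, inequalities, logical connectives, and quantifiers over real variables. This covers every region given by information inequalities in finitely many auxiliary variables with bounded alphabets, on any fixed number of letters. It also covers closures, convex hulls, and unions or intersections over the auxiliary distributions. It does not cover unbounded auxiliary alphabets.

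By Wilkie's theorem [14], a definable subset of the real line is a finite union of points and intervals. Consequently, a definable function on an interval is monotone on some subinterval [15, Ch. 3].

Takagi's function is
$$T(x)=\sum_{j\ge0}2^{-j}\operatorname{dist}(2^jx,\mathbb Z).$$
It is continuous and nowhere differentiable, and $T(1-x)=T(x)$.

## III. Main Results

The general formula attaches a random length to each test channel.

**Theorem 1.** For a general source and $0\le\epsilon<1$, the vector $R$ is $\epsilon$-achievable if and only if, for each $n$, there are a function $h_n$ and pairs $(Z_m,L_m)$, with $Z_m$ discrete and $L_m\ge0$, having the following properties.

1. Given the source, the pairs are independent, and the law of $(Z_m,L_m)$ depends only on $X_m^n$.
2. $\limsup_n\frac1n\mathbb EL_m\le R_m$ for all $m$.
3. For every $\gamma>0$,
$$\limsup_n\Pr\Big\{\Delta_n\big(h_n(S^n,Z)\big)>\gamma\ \text{ or }\ \imath_A>\sum_{m\in A}L_m+n\gamma\ \text{ for some }A\ne\emptyset\Big\}\le\epsilon,\tag{1}$$
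where
$$\imath_A=\log\frac{\prod_{m\in A}P(Z_m|X_m^n)}{P(Z_A|Z_{A^c},S^n)} .$$

*Remark 1.* Take $\epsilon=0$ and $L_m=nR_m$. The rate condition becomes $\sum_{m\in A}R_m\ge\text{p-}\limsup\,\imath_A/n$. The bound in [1, Theorem 1] splits $\imath_A$ into several densities and bounds each separately, so it is never smaller. As in [1], the converse is a direct substitution and the content lies in the direct part.

In the lossless problem, the test channels can be eliminated.

**Theorem 2.**

(a) For a general source and $0\le\epsilon<1$, we have $R\in\mathcal R_\epsilon$ if and only if the conditions of Theorem 1 hold with $Z_m=X_m^n$ and $h_n(s,z)=z$.

(b) For a memoryless source and $0<\epsilon<1$,
$$\mathcal R_\epsilon=\operatorname{cl}\big\{R:\ R\ge\mathbb E\ell\text{ for a length rule with }\Pr\{\ell\in\mathcal R_{\rm SW}\}\ge1-\epsilon\big\}.\tag{2}$$

*Remark 2.* Even for $\epsilon=0$, the densities cannot be replaced by their means. Let $X_1^n,X_2^n$ be uniform binary strings that are independent with probability $\eta>0$ and equal otherwise. On the first component, part (a) forces $L_m\ge n-o(n)$ with probability tending to one. The law of $L_m$ is the same on both components. Thus $R_0^*=2$, whereas the joint entropy rate is $1+\eta$. This is the type of loss that the link in [7] removes.

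Formula (2) shows when two encoders can match the point-to-point saving. A *common part* is a nonconstant random variable that is a function of each $X_m$.

**Corollary 1.** Consider a memoryless source with $M=2$, and let $0<\epsilon<1$. Put $H=H(X_1,X_2|S)$, and suppose that
$$c=\min\{H(X_1|X_2,S),\,H(X_2|X_1,S)\}>0 .$$
If $\rho$ is the maximal correlation of $X_1$ and $X_2$, then
$$R_\epsilon^*\ge(1-\epsilon)H+\tfrac23\,c\,(1-\rho)\,\epsilon(1-\epsilon).\tag{3}$$
Moreover, $R_\epsilon^*=(1-\epsilon)H$ if and only if the sources have a common part.

The number $N$ of letters read by a length rule is unbounded in (2). The next two theorems evaluate the resulting limit.

Let $U_1,U_2$ be independent and uniform on $[0,1]$. Let $U_3=U_1\oplus U_2$, where binary digits are added modulo two.

**Theorem 3.** Let $W_1,W_2,V_1,V_2,V_3$ be independent uniform bits and $W_3=W_1\oplus W_2$. Consider the memoryless source with $X_m=(W_m,V_m)$, $m=1,2,3$, and $S=(W_1,W_2)$.

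(a) For $0<\epsilon<1$,
$$\mathcal R_\epsilon=\big\{R:\ \Pr\{U_m<R_m\text{ for all }m\}\ge1-\epsilon\big\}.$$
If $4^{-k}\le1-\epsilon\le4^{1-k}$ for an integer $k\ge1$, the least achievable common rate $R_1=R_2=R_3$ is
$$2^{-k}+\sqrt{\frac{1-\epsilon-4^{-k}}3}.\tag{4}$$

(b) Let the distortion be the smallest of the three normalized Hamming distortions for $V_1^n,V_2^n,V_3^n$, with $D=0$ and $\epsilon=0$. Then the region is
$$\big\{R:\ \Pr\{U_m<R_m\text{ for some }m\}=1\big\}.$$
If $R_1=R_2=1-\beta$ with $0<\beta<1$, the least achievable $R_3$ is $2^{\lceil\log\beta\rceil}$.

Part (b) exhibits the same effect under the maximum distortion criterion of [1], for a nonadditive distortion. The next theorem needs neither a third encoder nor side information.

**Theorem 4.** Let $W_1,W_2$ be uniform bits that differ with probability $p$. Let $V_1,V_2$ be uniform bits, independent of each other and of $(W_1,W_2)$. Consider the memoryless source $X_m=(W_m,V_m)$, $m=1,2$, without side information. For every $0<\epsilon<1$, as $p\to0$,
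$$R_\epsilon^*=(1-\epsilon)H(X_1,X_2)+3T(\epsilon)\,p+o(p).\tag{5}$$

**Corollary 2.** None of the following sets is single-letter definable:

1. $\{(\epsilon,R):R\in\mathcal R_\epsilon\}$ for the source of Theorem 3;
2. the region of Theorem 3(b);
3. $\{(p,\epsilon,R):R\in\mathcal R_\epsilon\}$ for the two-encoder sources of Theorem 4.

Thus the single-letter reduction sought in [1] is impossible, with bounded auxiliary alphabets, for the variable-length formula. It fails already in the lossless case. The obstruction is not incomputability, since the regions of Theorem 3 are explicit. We make no claim about single-letter formulas for fixed-length coding under additive distortion, and we do not evaluate $R_\epsilon^*$ in Theorem 4 at a fixed $p$.

## IV. Proofs of Theorems

We begin with three lemmas. The first is proved by the standard compression method of additive combinatorics; see, for example, [16]. Points of $\{0,1\}^N$ are ordered as binary fractions, and an *initial segment* is an initial set in this order.

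**Lemma 1.** For the source of Theorem 3, let $F_m$ be an event of probability $\alpha_m$ determined by $X_m^N$ and private randomness. Then
$$\Pr(F_1\cap F_2\cap F_3)\le\Pr\{U_m<\alpha_m\text{ for all }m\},$$
$$\Pr(F_1\cup F_2\cup F_3)\le\Pr\{U_m<\alpha_m\text{ for some }m\}.$$
For dyadic rational $\alpha_m$, equality holds when $F_m$ is the event that $W_m^N$ lies in the initial segment of measure $\alpha_m$.

*Proof.* The variables $V_m^N$ act as private randomness. Private randomness can be simulated to any accuracy by letting each encoder read its own $W_m$ on a further stretch of time, with the three stretches disjoint. The right sides are continuous in $\alpha$. We may therefore assume $F_m=\{W_m^N\in G_m\}$ for sets $G_m\subseteq\mathbb F_2^N$. The first probability is then $4^{-N}$ times the number of solutions of $x_1\oplus x_2\oplus x_3=0$ with $x_m\in G_m$.

Fix $v\ne0$, with its leading one in position $i$. Each coset $\{x,x\oplus v\}$ has exactly one element in the subgroup $\{x:x_i=0\}$. Whenever a set $G_m$ meets a coset in exactly one point, move that point into the subgroup. Do this for all three sets.

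Consider three cosets that sum to zero. Their number of solutions depends only on the three intersection sizes, unless all three sizes are one. In that case it is at most one before the move and exactly one after it. So the total number of solutions does not decrease.

Every move lowers a point in the order, so repeated moves lead to sets that are stable for all $v$. If $x$ belongs to a stable set and $y<x$, stability for $v=x\oplus y$ shows that $y$ belongs to it. The final sets are therefore initial segments. This proves the first inequality, and the equality statement follows from the definition of the $U_m$.

The events $F_m$ are pairwise independent, as are the variables $U_m$. The statements about unions now follow by inclusion–exclusion. ∎

For $x$ uniform on a finite or infinite binary cube, and unit vectors $e_i$, define
$$\partial G=\sum_i\Pr\{x\in G,\ x\oplus e_i\notin G\}.$$

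**Lemma 2.** Every measurable $G\subseteq\{0,1\}^{\mathbb N}$ satisfies $\partial G\ge T(\Pr G)$. Equality holds for initial segments of finite cubes.

*Proof.* For finite cubes, this is Harper's edge-isoperimetric theorem [17], expressed through Takagi's function as in [18]. In general, put $g=\mathbb E[1_G|x_1,\dots,x_N]$. By Jensen's inequality,
$$\partial G\ge\sum_{i\le N}\mathbb E\big(g(x)-g(x\oplus e_i)\big)^+=\int_0^1\partial\{g>s\}\,ds\ge\int_0^1T(\Pr\{g>s\})\,ds .$$
As $N\to\infty$, we have $g\to1_G$ almost surely, so the last integral tends to $T(\Pr G)$. ∎

We use Bourgain's junta theorem in the following weak form. Here $\hat f$ denotes the Fourier–Walsh transform.

**Lemma 3** ([19]). For every $\delta>0$ and every sufficiently large $k$, there is a $J$, independent of $N$, with the following property. If $f:\{0,1\}^N\to\{\pm1\}$ satisfies $\sum_{|B|>k}\hat f(B)^2\le k^{-3/4}$, then $f$ agrees, outside a set of measure $\delta$, with a Boolean function of at most $J$ coordinates.

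### Proof of Theorem 1

*1) Direct Part.* Fix $\gamma>0$. For the moment, encoder $m$ shares the following randomness with the decoder: for each symbol $z$, a unit exponential variable $\omega_m(z)$ and an infinite string $B_m(z)$ of fair bits. All of these are independent. Write $P_m$ for the marginal law of $Z_m$.

*Encoding.* Encoder $m$ chooses the symbol $Z_m$ that minimizes $\omega_m(z)/P(z|X_m^n)$. Let $\xi_m$ be the minimum. Conditionally on the source, memorylessness of the exponential law gives three facts:

- $Z_m$ has law $P(\cdot|X_m^n)$.
- $\xi_m$ is a unit exponential variable independent of $Z_m$.
- Given $(Z_m,\xi_m)$, the variables $\omega_m(z)-\xi_mP(z|X_m^n)$, $z\ne Z_m$, are independent unit exponentials.

The encoder draws $L_m$ from its conditional law given $(X_m^n,Z_m)$ and computes
$$J_m=\Big\lceil\log\frac{\omega_m(Z_m)}{P_m(Z_m)}\Big\rceil,\qquad N_m=\lceil L_m+2n\gamma\rceil .$$
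It sends self-delimiting descriptions of $J_m$ and $N_m$, followed by the first $N_m$ bits of $B_m(Z_m)$.

Since $\omega_m(Z_m)=\xi_mP(Z_m|X_m^n)$, we have
$$\mathbb E|J_m|\le I(X_m^n;Z_m)+O(1)=O(n).$$
Also $\mathbb EN_m=O(n)$. An integer $j$ can be described in $O(\log(2+|j|))$ bits. By Jensen's inequality, the expected codeword length is at most $\mathbb EL_m+2n\gamma+O(\log n)$.

*Decoding.* Call $z_m$ admissible if $\omega_m(z_m)\le2^{J_m}P_m(z_m)$ and $B_m(z_m)$ begins with the received $N_m$ bits. The true symbol is admissible, and almost surely only finitely many symbols are. Among tuples of admissible symbols, the decoder selects one that maximizes
$$P(z|S^n)\Big/\prod_mP_m(z_m).$$
It then applies $h_n$.

*Probability of error.* Condition on the source and on all $Z_m,L_m,\xi_m$. Suppose that a tuple $z$ differs from $Z$ exactly on $A$ and scores at least as much as $Z$. Then
$$\prod_{m\in A}P_m(z_m)\le\frac{P(z_A|Z_{A^c},S^n)}{P(Z_A|Z_{A^c},S^n)}\prod_{m\in A}P_m(Z_m).$$
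By the third fact above, this tuple is admissible with probability at most $\prod_{m\in A}2^{J_m-N_m}P_m(z_m)$.

Sum over $z_A$, and use $2^{J_m}P_m(Z_m)\le2\xi_mP(Z_m|X_m^n)$. The probability that some such tuple is admissible is at most
$$2^{\,\imath_A-\sum_{m\in A}N_m}\prod_{m\in A}2\xi_m .$$
Outside the event in (1), this is at most $2^{-n\gamma}\prod_{m\in A}2\xi_m$. Now average over the $\xi_m$ and sum over $A$. It follows that $\Pr\{\Delta_n(Y^n)>\gamma\}$ exceeds the probability in (1) by at most $3^M2^{-n\gamma}$.

*Removing the shared randomness.* Treat the encoders one at a time. The randomness shared with encoder $m$ affects only two of the quantities of interest: its own expected length and the excess-distortion probability. By Carathéodory's theorem, their averages are reproduced by a mixture of three realizations. Encoder $m$ selects one of the three privately and names it with two extra bits.

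Letting $\gamma\to0$ slowly with $n$ completes the direct part.

*2) Converse Part.* Take $Z_m=C_m$ and $L_m=|C_m|$, and let $h_n$ be the decoder. Then $\imath_A\le-\log P(C_A|C_{A^c},S^n)$. By Kraft's inequality,
$$\Pr\Big\{P(C_A|C_{A^c},S^n)<2^{-n\gamma-\sum_{m\in A}|C_m|}\Big\}\le2^{-n\gamma}.$$
A union bound over $A$ gives (1). ∎

### Proof of Theorem 2

(a) Sufficiency follows from Theorem 1. For necessity, take a code and put $L_m=|C_m|$. We adapt the counting argument of [20].

Fix $x_{A^c}$, $s$ and all private randomness. Distinct correctly decoded values $x_A$ have distinct codeword tuples $C_A$. By Kraft's inequality, the sum of $2^{-\sum_{m\in A}L_m}$ over these values is at most one. Hence
$$\Pr\Big\{\text{correct decoding},\ -\log P(X_A^n|X_{A^c}^n,S^n)>\sum_{m\in A}L_m+n\gamma\Big\}\le2^{-n\gamma}.$$
This gives (1) with $Z_m=X_m^n$.

(b) For a memoryless source, $\imath_A/n\to H(X_A|X_{A^c},S)$ in probability. Given a length rule on $N$ letters, take $L_m=n\ell_m$ for $n\ge N$. Part (a) shows that the right side of (2) is achievable.

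Conversely, take lengths as in (a), fix $0<\gamma<\epsilon$, and put $\ell_m=L_m/n+2\gamma$. For large $n$,
$$\mathbb E\ell_m\le R_m+3\gamma,\qquad \Pr\{\ell\in\mathcal R_{\rm SW}\}\ge1-\epsilon-\gamma .$$
Let each encoder independently add $\log|\mathcal X_m|$ to $\ell_m$ with probability $\eta=(\gamma/\epsilon)^{1/M}$. When all of them do so, the vector lies in $\mathcal R_{\rm SW}$. The success probability is therefore at least
$$1-\epsilon-\gamma+\eta^M(\epsilon+\gamma)\ge1-\epsilon .$$
The added mean length tends to zero as $\gamma\to0$. ∎

### Proof of Corollary 1

Take a length rule, and let $\Gamma=\{\ell\in\mathcal R_{\rm SW}\}$ have probability $\sigma\ge1-\epsilon$. Replace $\ell_m$ by zero whenever it is below $H(X_m|X_{3-m},S)$. This does not change $\Gamma$. Put $F_m=\{\ell_m>0\}$, so that $\Gamma\subseteq F_1\cap F_2$. Since $\ell_1+\ell_2\ge H$ on $\Gamma$,
$$\mathbb E[\ell_1+\ell_2]-H\sigma\ \ge\ \mathbb E\big[(\ell_1+\ell_2)1_{\Gamma^c}\big]\ \ge\ c\,\delta,\tag{6}$$
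where $\delta=\Pr\big((F_1\cup F_2)\setminus\Gamma\big)$.

Maximal correlation is unchanged by taking independent copies and adding private randomness [10]. Since $\sigma\le\Pr F_m\le\sigma+\delta$, we get
$$\delta\ge\mathbb E(1_{F_1}-1_{F_2})^2\ge(1-\rho)\sum_m\operatorname{Var}1_{F_m}\ge2(1-\rho)\,\sigma(1-\sigma-\delta).$$
Thus $\delta\ge\frac23(1-\rho)\sigma(1-\sigma)$. The resulting lower bound on $\mathbb E[\ell_1+\ell_2]$ increases with $\sigma$, because $H\ge2c$. This proves (3).

Without a common part we have $\rho<1$ [10], so $R^*_\epsilon>(1-\epsilon)H$. With a common part, both encoders can recognize one event whose probability is arbitrarily little above $1-\epsilon$. They use a point of $\mathcal R_{\rm SW}$ with sum $H$ on this event, and zero lengths otherwise. ∎

### Proof of Theorem 3

(a) Here $\mathcal R_{\rm SW}=\{r:r_m\ge1\text{ for all }m\}$. For a length rule, put $F_m=\{\ell_m\ge1\}$, so that $\Pr F_m\le\mathbb E\ell_m$. Lemma 1 and (2) give the converse. For achievability, round $\min(R_m,1)$ up to a dyadic rational, and let $\ell_m$ be the indicator of the corresponding initial segment.

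To obtain (4), write the common rate as $\alpha=2^{-k}+b$ with $0\le b\le2^{-k}$. Up to null sets, $[0,\alpha)$ consists of the subgroup $[0,2^{-k})$ and a set of measure $b$ in one other coset. In a solution of $U_1\oplus U_2\oplus U_3=0$, either none or exactly two of the variables lie in that coset. Therefore
$$\Pr\{U_m<\alpha\text{ for all }m\}=4^{-k}+3b^2=\alpha^2-2b(2^{-k}-b).\tag{7}$$
Solving for $\alpha$ gives (4).

(b) For achievability, use the same initial segments. Encoder $m$ sends a flag bit, followed by $V_m^n$ when $W_m^N$ lies in its segment.

For the converse, fix $0<\gamma<1$ and $0<\delta<1/2$ with $h_2(\delta)<\gamma$. Put $F_m=\{|C_m|\ge n(1-\gamma)\}$. Given all variables except $V_m^n$, including the private randomness, the estimate of $V_m^n$ is a function of $C_m$. At most $2^{n(1-\gamma)}$ codewords are shorter than $n(1-\gamma)$. So the probability that $F_m$ fails while this estimate has normalized distortion at most $\delta$ is at most $2^{-n(\gamma-h_2(\delta))}$.

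It follows that $\Pr(F_1\cup F_2\cup F_3)\to1$. Also $\limsup_n\Pr F_m\le R_m/(1-\gamma)$ by Markov's inequality. Apply Lemma 1 and let $\gamma\to0$.

Finally, let $R_1=R_2=1-\beta$ with $2^{-k-1}<\beta\le2^{-k}$. Complementing the digits of $U_1$ and $U_2$ leaves $U_3$ unchanged. The condition for achievability thus becomes
$$\Pr\{U_1\le\beta,\ U_2\le\beta,\ U_3\ge R_3\}=0 .$$
The interval $[0,\beta]$ fills more than half of the subgroup $[0,2^{-k})$. On the event $\{U_1,U_2\le\beta\}$, the variable $U_3$ therefore has positive density throughout that subgroup and zero density outside it. So the least $R_3$ is $2^{-k}$. ∎

### Proof of Theorem 4

Here $H=H(X_1,X_2)=3+h_2(p)$, and $\mathcal R_{\rm SW}$ is given by $r_m\ge1+h_2(p)$ and $r_1+r_2\ge H$. In this proof, $W_1$ and $W_2$ denote the infinite sequences of these bits.

*1) Direct Part.* Let $G$ be an initial segment of dyadic measure $\alpha$, and take
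$$\ell_1=2\cdot1_G(W_1),\qquad \ell_2=(1+h_2(p))\,1_G(W_2).$$
The expected sum is $H\alpha$. Changing $W_1$ into $W_2$ one coordinate at a time gives
$$\Pr\{W_1\in G,\ W_2\notin G\}\le p\,\partial G=p\,T(\alpha).$$
The success probability is thus at least $\alpha-pT(\alpha)$. Since $T$ is continuous and symmetric, this is at least $1-\epsilon$ for a suitable dyadic $\alpha=1-\epsilon+pT(\epsilon)+o(p)$. The upper bound in (5) follows.

*2) Converse Part.* Take a sequence $p\to0$ along which $(R^*_\epsilon-(1-\epsilon)H)/p$ tends to its lower limit. For each $p$, choose a length rule with success probability at least $1-\epsilon$ and expected sum at most $R_\epsilon^*+p^2$.

Cap the lengths at 2, and replace lengths below $1+h_2(p)$ by zero. Neither change affects the success event $\Gamma$. With $F_m=\{\ell_m>0\}$, inequality (6) gives
$$R_\epsilon^*-(1-\epsilon)H+p^2\ \ge\ \mathbb E\big[\ell_11_{F_2^c}+\ell_21_{F_1^c}\big].\tag{8}$$
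By the direct part, the left side is $O(p)$. Hence (6) also gives
$$\Pr\big((F_1\cup F_2)\setminus\Gamma\big)=O(p),\qquad \Pr\Gamma\to1-\epsilon .\tag{9}$$

*Step 1: the encoders speak on one limiting set.* Define functions on the cube by
$$a_m(w)=\Pr(F_m|W_m=w),\qquad u_m(w)=\mathbb E[\ell_m|W_m=w].$$
The two lengths are independent given $(W_1,W_2)$. So (9) implies
$$\mathbb E\big[a_1(1-a_2)+a_2(1-a_1)\big]=O(p),\tag{10}$$
where $a_m$ is evaluated at $W_m$.

Let $f_m=1$ where $a_m\ge1/2$, and $f_m=-1$ elsewhere. The integrand in (10) is at least $\min(a_m,1-a_m)$, and it is at least $1/2$ where $f_1\ne f_2$. Consequently,
$$\mathbb E\big|a_m-\tfrac{1+f_m}2\big|=O(p),\qquad \sum_B(1-2p)^{|B|}\hat f_1(B)\hat f_2(B)=\mathbb E[f_1f_2]\ge1-O(p).$$
By the Cauchy–Schwarz inequality, $\sum_B(1-2p)^{2|B|}\hat f_1(B)^2\ge1-O(p)$. Hence there is a constant $C$ such that, for every fixed $k$ and all small $p$,
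$$\sum_{|B|>k}\hat f_1(B)^2\le\frac{O(p)}{1-(1-2p)^{2k}}\le\frac Ck .$$
For large $k$ this is below $k^{-3/4}$. Lemma 3 therefore gives, for every $j\ge1$, an integer $J_j$ with the following property: for all small $p$, the function $f_1$ agrees outside measure $1/j$ with a function of $J_j$ coordinates.

For each $p$, permute the time coordinates so that these sets of coordinates come first, in order of $j$. This preserves the source law. For every $j$, the functions $f_1$ are now eventually within measure $1/j$ of a function of the first $J_1+\dots+J_j$ coordinates. Along a subsequence they therefore converge in $L^2$. Thus $a_1\to1_G$ in $L^2$ for a measurable set $G\subseteq\{0,1\}^{\mathbb N}$.

Approximating $G$ by cylinder sets shows that $\Pr\{1_G(W_1)\ne1_G(W_2)\}\to0$. Together with (9) and (10), this gives
$$a_2\to1_G\text{ in }L^2,\qquad \Pr\big(\Gamma\,\triangle\,\{W_1\in G\}\big)\to0,\qquad \Pr G=1-\epsilon .$$

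*Step 2: the limiting lengths sum to at least 3 on $G$.* Along a further subsequence, the bounded functions $u_m$ converge weakly in $L^2$ to nonnegative functions $\bar u_m$. For every cylinder set $Q$,
$$\mathbb E\big[(\ell_1+\ell_2)1_Q(W_1)\big]\ge3\Pr\big(\Gamma\cap\{W_1\in Q\}\big).$$
Since $1_Q(W_1)=1_Q(W_2)$ with probability tending to one, the limit of this inequality is
$$\mathbb E[(\bar u_1+\bar u_2)1_Q]\ge3\Pr(G\cap Q).$$
Therefore $\bar u_1+\bar u_2\ge3$ almost everywhere on $G$.

*Step 3: the cost of the boundary.* Fix $J$. For $i\le J$, let $\Omega_i$ be the event that, among the first $J$ coordinates, $W_1$ and $W_2$ differ exactly at $i$. These events are disjoint, and each has probability $p(1-p)^{J-1}$.

Given $\Omega_i$, each $W_m$ is still uniform, and $1_G(W_2)=1_G(W_1\oplus e_i)$ with probability tending to one. The strong convergence of $a_2$ and the weak convergence of $u_1$ yield
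$$\mathbb E\big[\ell_11_{F_2^c}\,\big|\,\Omega_i\big]=\mathbb E\big[u_1(W_1)(1-a_2(W_2))\,\big|\,\Omega_i\big]\longrightarrow\mathbb E\big[\bar u_1(x)1_{G^c}(x\oplus e_i)\big].$$
The same holds with the encoders exchanged. Substitute both limits into (8) and use Step 2:
$$\liminf_{p\to0}\frac{R_\epsilon^*-(1-\epsilon)H}{p}\ \ge\ 3\sum_{i\le J}\Pr\{x\in G,\ x\oplus e_i\notin G\}.$$
As $J\to\infty$, the right side tends to $3\,\partial G$. By Lemma 2, this is at least $3T(1-\epsilon)=3T(\epsilon)$. ∎

### Proof of Corollary 2

By (7), the set of $\alpha\in(0,1)$ with $(\alpha,\alpha,\alpha)\in\mathcal R_{1-\alpha^2}$ is $\{2^{-k}:k\ge1\}$. By Theorem 3(b), the set of $\beta\in(0,1)$ for which $(1-\beta,1-\beta,\beta)$ is achievable is the same set. This set is not a finite union of points and intervals, so the first two claims follow from Wilkie's theorem.

Suppose that the third set were definable. Minima and limits can be written with quantifiers, so (5) would make $T$ definable on $(0,1)$. Then $T$ would be monotone on some interval, and hence differentiable almost everywhere on it. This is a contradiction. ∎
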